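# Test-Time Training on Self-Labeled Prompts Provably Makes Linear Attention an Optimal Learner of Monotone Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-time training (TTT) for in-context learning, a model is fine-tuned on labeled demonstrations of the target task. We ask what happens when every label in the training prompt, including those in the context, is overwritten by the model's own prediction. We use the one-layer linear attention model and squared-loss update of Gozeten et al. (2025), with $n$ noiseless Gaussian demonstrations in dimension $d$. For linear labels, repeated self-labeling turns the model into the least-squares estimator. Our main results concern an unknown monotone function of a linear index, reported in $K$ quantile classes. We show that *(i)* self-labeled TTT reaches angular error $O(d/(nK))$ in logarithmically many steps once $n\gtrsim d$, *(ii)* no estimator has a better rate, and *(iii)* squared-loss TTT on a fixed split of $O(n)$ true labels stays at $\Omega(\sqrt{d/n})$ for any number of steps, as do linear transformers of any depth. For rank labels ($K=n$), self-labeling thus lowers the error from $\sqrt{d/n}$ to $d/n^2$.

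## 1 Introduction

A pretrained sequence model can use demonstrations in two ways. In-context learning (ICL) reads them from the prompt, while test-time training (TTT) takes gradient steps on them. Combining the two works well on few-shot reasoning tasks (Akyürek et al., 2025).

Gozeten et al. (2025) analyze this combination for one-layer linear attention. They split labeled examples into $n$ context tokens and $k$ queries, take one gradient step on the squared loss, and compute the resulting risk. Their gain comes from information in the query labels, and they leave unsupervised variants open.

Ordinary pseudo-labeling achieves nothing here: if the queries are labeled with the model's outputs, the gradient is zero. An in-context learner, however, also takes labels as *inputs*. If the context is relabeled too, the model faces a new task whose answer it knows, posed on the same inputs as the real task. This leads to our question:

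> *Can an in-context learner improve by training on a copy of its prompt that it has relabeled itself, and how does this compare with training on true labels?*

**Contributions.** Section 4 treats the linear data model of Gozeten et al. One self-labeled step recovers a fraction $(n/(n+d))^2$ of the gain that true query labels would give on the same prompt. Repeated rounds converge geometrically to least squares.

Section 5 contains the main results. The response is an unknown increasing function of $\beta^\top x$, and the prompt records its empirical quantile class among $K$ classes. Gozeten et al. preprocess the regression targets in their tabular experiments in this way, with $K=10$. Self-labeling then just permutes the context labels to agree with the model's scores. For $n\gtrsim d$ and $k\asymp n$, we obtain the following errors in the direction of $\beta$.

| Method | Angular error |
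|---|---|
| Linear transformer of any depth, without TTT | $\Omega(\sqrt{d/n})$ |
| Squared-loss TTT on a fixed split of true labels, any number of steps | $\Omega(\sqrt{d/n})$ |
| Squared-loss TTT on self-labels, $O(\log(nK/d))$ steps | $O(d/(nK))$ |
| Any estimator | $\Omega(d/(nK))$ |

The constants are uniform over $2\le K\le n$, and there are no logarithmic factors in the errors. With rank labels, error $\varepsilon$ takes $O(d+\sqrt{d/\varepsilon})$ demonstrations instead of $\Omega(d/\varepsilon^2)$.

## 2 Related Work

The relevant literature falls into three groups.

**In-context learning.** Optimally trained one-layer linear attention implements one step of preconditioned gradient descent (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024). Li et al. (2025) show that depth or looping lets a frozen model exploit unlabeled tokens, and they use iterative pseudo-labeling. Saglam and Kalogerias (2026) improve ICL by optimizing prompt embeddings. We instead update weights and overwrite labels that are already known.

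**Test-time training.** The closest work is Gozeten et al. (2025), whose architecture, loss and rank-one update we keep. Kuwataka and Suzuki (2025) learn noisy single-index polynomials by a three-stage TTT procedure, with error decaying as $n^{-1/2}$. Their first stage distills the pretrained model on synthetic queries, and their later stages use true labels. Wakayama (2026) analyzes supervised TTT in a kernel regime. Idempotent TTT (Durasov et al., 2025) also trains a network to agree with itself when its prediction is fed back as an input.

**Bias correction and ordinal data.** Correcting an estimator by rerunning it on data simulated from its own output is the idea behind indirect inference (Gouriéroux et al., 1993) and the iterative bootstrap (Kuk, 1995). Our update (2) is a secant update of the type introduced by Broyden (1965). For quantile labels, the induced iteration is a preconditioned structured perceptron (Collins, 2002), related to the Isotron (Kalai and Sastry, 2009).

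For independent measurements passed through a *known* quantizer, rates of our form are known up to logarithms. See Matsumoto and Mazumdar (2022) for one bit and Chen and Yuan (2024) for several. Here the link and thresholds are unknown, the labels are dependent, and there may be as many classes as samples. We are not aware of an earlier proof of the rate $d/(nK)$ over this range for any algorithm.

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\angle$ for the angle between vectors, and $\Phi$ for the standard Gaussian distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Architecture.** For context inputs $X\in\mathbb R^{n\times d}$, labels $y\in\mathbb R^n$ and a query $x$, one-layer linear attention with weights $W\in\mathbb R^{d\times d}$ outputs
$$x^\top Wu,\qquad u=X^\top y .$$
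We start from $W_0=wI$ with $w>0$. For isotropic noiseless linear tasks, the pretraining optimum has $w=1/(n+d+1)$ (Gozeten et al., 2025, Proposition 4.1).

**Data model.** The task is a unit vector $\beta\in\mathbb R^d$, with $d\ge2$. The context $X$ and the unlabeled queries $X_{\rm tr}\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1)$ entries. Put $S=X_{\rm tr}^\top X_{\rm tr}/k$. The labels are $y=\mathsf A(X\beta)$, for one of two maps $\mathsf A:\mathbb R^n\to\mathbb R^n$.

- *Linear labels.* $\mathsf A$ is the identity.
- *Quantile labels.* Let $K\ge2$ divide $n$, and set $q=n/K$. The map $\mathsf A$ replaces the $i$-th smallest entry by its centered class index $a_i=\lceil i/q\rceil-(K+1)/2$, breaking ties arbitrarily.

Quantile labels are unchanged if a strictly increasing link is first applied to $X\beta$. The learner therefore needs no knowledge of the link. For $K=n$, the labels are centered ranks.

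**Self-labeled TTT.** At step $t$, the model reads the real prompt and obtains the predictor $b_t=W_tu$. It relabels the context with $\mathsf A(Xb_t)$ and gives the queries the targets $X_{\rm tr}b_t$. The squared loss on this synthetic prompt is
$$\hat{\mathcal L}_t(W)=\|X_{\rm tr}b_t-X_{\rm tr}Wv_t\|^2,\qquad v_t=X^\top\mathsf A(Xb_t),$$
where $b_t$ and $v_t$ are held fixed. After training, the model predicts from the real prompt. The next proposition is proved in Appendix A.

**Proposition 3.1.** *One gradient step of size $\eta$ on $\hat{\mathcal L}_t$ gives*
$$W_{t+1}=W_t+2\eta k\,SW_t(u-v_t)v_t^\top. \tag{1}$$
*If $k\ge d$ and $v_t\neq0$, gradient flow on $\hat{\mathcal L}_t$ from $W_t$ converges almost surely to*
$$W_{t+1}=W_t+(b_t-W_tv_t)v_t^\top/\|v_t\|^2. \tag{2}$$

Keeping the true context labels would give $v_t=u$, and both updates would vanish.

## 4 Analysis for Linear Labels

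Let $w=1/(n+d+1)$, and let $\mathcal R(W)=\|\beta-Wu\|^2$ be the risk on a fresh query given the real prompt. Limits are in probability as $d\to\infty$, with $n/d\to\alpha\in(0,\infty)$ and $k/d\to\gamma\in(0,\infty)$. Proofs are in Appendix B.

**Theorem 4.1.** *We have $\mathcal R(W_0)\to1/(1+\alpha)$. Take one step (1) with $\eta=s/(2k\,u^\top v_0)$. The asymptotically optimal constant is $s=\gamma/(1+\gamma)$, and it gives*
$$\mathcal R(W_0)-\mathcal R(W_1)\to\frac{\gamma}{1+\gamma}\,\frac{\alpha^2}{(1+\alpha)^3}.$$

With $k$ true query labels, the best gain on the same prompt is $\frac{\gamma}{1+\gamma}\frac1{1+\alpha}$. Self-labels recover the fraction $\alpha^2/(1+\alpha)^2$ of it. Gozeten et al. evaluate on a fresh context instead, where the supervised gain is $\frac{\gamma}{1+\gamma}\frac1{(1+\alpha)^3}$.

Further rounds follow a nonlinear recursion, but that recursion contracts.

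**Theorem 4.2.** *Let $\rho$ be the maximum of $|1-w\lambda|$ over the nonzero eigenvalues $\lambda$ of $X^\top X$. If $\rho<1$, the rounds (2) satisfy*
$$\|X^\top(y-Xb_t)\|\le\rho^{t+1}\|X^\top y\|,$$
*and $b_t$ converges to $X^\dagger y$. Moreover, $\rho\to2\sqrt\alpha/(1+\alpha)$, which is below $1$ for $\alpha\ne1$.*

The predictor $X^\dagger y$ has limiting risk $(1-\alpha)_+$. It is the posterior mean under an isotropic Gaussian task prior.

## 5 Analysis for Quantile Labels

We now measure error by $\angle(b,\beta)$. This equals $\pi$ times the probability that $b$ orders two fresh inputs incorrectly. Proofs are in Appendix C.

**Theorem 5.1.** *There are absolute constants $\kappa,c,C,C_1>0$ with the following property. Let $n,k\ge C_1d$, and run (1) from $W_0=wI$ with $\eta=\kappa/(2k\|u\|^2)$. For every $\beta$, $K$ and $w>0$, with probability at least $1-0.1/\sqrt d$,*
$$\angle(b_t,\beta)\le C\max\Big\{(1-c)^t\sqrt{\frac dn},\ \frac d{nK}\Big\}\qquad\text{for all }t\le\sqrt{nK/d}.$$
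*In particular, the error is $O(d/(nK))$ after $O(\log(nK/d))$ steps.*

The difference $v_t-u$ is a subgradient of a convex, piecewise linear function that measures how far $b_t$ is from sorting the demonstrations into their classes. We prove that this function grows quadratically around $\beta$ at every scale down to $d/(nK)$. For $K=n$, that scale is below the typical gap between neighboring scores, so the growth comes only from unusually close pairs.

The rate cannot be improved.

**Theorem 5.2.** *Let $n\ge d$ and let $\beta$ be uniform on the sphere. Every estimator $\hat b$ based on $(X,y)$ and independent randomness has $\angle(\hat b,\beta)\ge c\,d/(nK)$ with probability at least $0.9$.*

Next we show that true labels, used with the same loss, fall polynomially short.

**Theorem 5.3.** *Let $d\ge C$ and let $\beta$ be uniform on the sphere. Give $N$ examples quantile labels with any $K\ge2$ dividing $N$. Split them by index into at most three blocks $(X_j,y_j)$, each of size at least $d$. Every estimator $\hat b$ based on*
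$$\mathcal D=\big(y,\ (X_j^\top y_j,\ X_j^\top X_j)_j\big)$$
*and independent randomness has $\angle(\hat b,\beta)\ge c\sqrt{d/N}$ with probability at least $0.9$.*

Take the blocks to be the training context, the labeled queries and, optionally, a separate inference context. The supervised TTT loss of Gozeten et al. is then a function of $W$ and $\mathcal D$. The bound thus holds for any number of steps, any step sizes, and warm or cold starts.

The theorem also covers any stack of linear attention layers in which all tokens attend to the whole context. Each such layer multiplies the tokens by a matrix determined by the context's Gram matrix. Self-labeling escapes the bound because sorting the scores uses the individual rows of $X$.

**Remark 5.4.** The gain can be carried to other contexts by a final cold start. Gradient flow on $\|X_{\rm tr}(b_t-Wu)\|^2$ from $W=0$ converges to $b_tu^\top/\|u\|^2$. On any context $(X',y')$ with $u^\top X'^\top y'>0$, these weights give a positive multiple of $b_t$.

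## 6 Discussion

Relabeling the context lets an in-context learner measure its own error on the inputs at hand. A rank-one update transfers the correction to the real prompt. For linear attention, this yields least squares on linear tasks and the minimax rate on monotone tasks.

The results assume noiseless labels and isotropic Gaussian inputs. We have not optimized the constants or run experiments. Theorem 5.3 concerns the squared loss on a fixed split and does not exclude supervised training with a ranking loss. Label noise, covariate shift and softmax attention remain open.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- E. Akyürek et al. The surprising effectiveness of test-time training for few-shot learning. arXiv:2411.07279, 2025.
- Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
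- C. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 1965.
- J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. Preprint, 2024.
- M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.
- N. Durasov et al. IT³: Idempotent test-time training. ICML, 2025.
- C. Gouriéroux, A. Monfort, E. Renault. Indirect inference. *J. Appl. Econometrics*, 1993.
- H. A. Gozeten, M. E. Ildiz, X. Zhang, M. Soltanolkotabi, M. Mondelli, S. Oymak. Test-time training provably improves transformers as in-context learners. arXiv:2503.11842, 2025.
- A. Kalai, R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.
- A. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. *JRSS B*, 1995.
- K. Kuwataka, T. Suzuki. Test time training enhances in-context learning of nonlinear functions. arXiv:2509.25741, 2025.
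- Y. Li et al. When and how unlabeled data provably improve in-context learning. arXiv:2506.15329, 2025.
- A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
- N. Matsumoto, A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427, 2022.
- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- B. Saglam, D. Kalogerias. Self-improving in-context learning. arXiv:2605.23180, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- T. Wakayama. A decision-theoretic view of test-time training. arXiv:2606.15569, 2026.
- R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

## A Proofs for Section 3

**Proof of Proposition 3.1.** The gradient is $-2kS(b_t-Wv_t)v_t^\top$, and $b_t=W_tu$. This gives (1). Along the flow, $W-W_t$ has the form $hv_t^\top$, and the residual $r=b_t-Wv_t$ satisfies $\dot r=-2k\|v_t\|^2Sr$. For $k\ge d$ we have $S\succ0$ almost surely, so $r\to0$. This determines the limit of $h$ and gives (2). ∎

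## B Proofs for Section 4

Write $H=X^\top X$, so that $u=H\beta$ and $v_t=Hb_t$.

**Proof of Theorem 4.1.** Let $M=wH$, $e=\beta-b_0=(I-M)\beta$ and $p=\alpha/(1+\alpha)$. By rotational invariance, $\beta^\top M^j\beta$ has the same limit as $\operatorname{tr}(M^j)/d$. For $j=1,2,3,4$, the Marchenko–Pastur moments (Bai and Silverstein, 2010) give the limits
$$p,\qquad p,\qquad p+p^2(1-p),\qquad p+3p^2(1-p).$$
Hence $\|e\|^2\to1-p$, while $e^\top Me$ and $\|Me\|^2$ both tend to $p^2(1-p)$.

Equation (1) gives $\beta-b_1=e-sSMe$. For bounded vectors $g,h$ independent of $S$, we have $g^\top Sh-g^\top h\to0$ and $\|Sh\|^2-(1+1/\gamma)\|h\|^2\to0$. The gain therefore tends to
$$\big(2s-s^2(1+1/\gamma)\big)\,p^2(1-p),$$
which is largest at $s=\gamma/(1+\gamma)$. For the supervised comparison, replace $Me$ by $e$. ∎

**Proof of Theorem 4.2.** Let $V$ be the row space of $X$. By induction, $W_tV\subseteq V$ and $b_t,v_t\in V$. Define $E_t=I-HW_t$ on $V$. Then $\|E_0\|=\rho$ and $u-v_t=E_tu$.

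Let $P_t$ be the orthogonal projection onto $v_t^\perp$. Multiplying (2) by $H$ gives $E_{t+1}=E_tP_t$. Thus $\|E_t\|\le\rho$, and
$$\|u-v_{t+1}\|=\|E_tP_tu\|=\|E_tP_t(u-v_t)\|\le\rho\|u-v_t\|.$$
This proves the bound. It also shows $v_t\ne0$, so every round is defined.

Since $H$ is invertible on $V$, we get $b_t\to H^\dagger u=X^\dagger y$. By the Bai–Yin theorem, the extreme nonzero eigenvalues of $H/d$ tend to $(\sqrt\alpha\pm1)^2$. This gives the limit of $\rho$. ∎

## C Proofs for Section 5

We use three standard facts (see Vershynin, 2018).

- **(F1)** With probability at least $1-2e^{-s^2/2}$, the singular values of an $m\times p$ standard Gaussian matrix, $m\ge p$, lie within $\sqrt p+s$ of $\sqrt m$.
- **(F2)** The unit sphere in $\mathbb R^d$ has a $\frac12$-net $\mathcal N$ of size at most $5^d$. The convex hull of $2\mathcal N$ contains the unit ball.
- **(F3)** For $m$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-2ms^2}$, the empirical measure of every halfspace is within $C\sqrt{d/m}+s$ of its probability.

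Let $z=X\beta$ and $G=X(I-\beta\beta^\top)$. Reorder the examples so that $z_1<\dots<z_n$. Then $y=a$, and the rows $g_i$ of $G$ are i.i.d. standard Gaussian on $\beta^\perp$, independent of $z$. Note that $|a_i|\le K/2$, that $a_{n+1-i}=-a_i$, and that at least a third of the entries satisfy $|a_i|\ge K/4$.

For a permutation $\pi$, write $a_\pi=(a_{\pi(i)})_i$. Define
$$\Psi(\delta)=\max_\pi\,\langle a_\pi-a,\ z+\delta\rangle,\qquad f(e)=\Psi(Ge)\quad(e\in\beta^\perp).$$
Both functions are convex and nonnegative, and both vanish at $0$. By the rearrangement inequality, the maximum is attained at $a_\pi=\mathsf A(z+\delta)$.

Call $m\in\{q,2q,\dots,n-q\}$ a *cut*, with threshold $\tau_m=(z_m+z_{m+1})/2$. Say that $i$ *crosses* $m$ under $\pi$ if $i$ and $\pi(i)$ lie on opposite sides of $m+\frac12$. Then $a_{\pi(i)}-a_i$ is the signed number of cuts that $i$ crosses. Each cut is crossed equally often in the two directions, so
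$$\langle a_\pi-a,\ z+\delta\rangle=\sum_{(i,m):\ i\text{ crosses }m}\big(\pm\delta_i-|z_i-\tau_m|\big), \tag{3}$$
with the plus sign for upward crossings.

**Lemma C.1 (Quadratic growth).** *There is an absolute constant $C_0$ with the following property. Put $r_*=C_0d/(nK)$, and let $n/d$ exceed a large enough absolute constant. With probability at least $1-0.05/\sqrt d$, we have $cnK\le\langle a,z\rangle\le CnK$ and*
$$f(e)\le CnK\max\{\|e\|,r_*\}^2\quad\text{for all }e,$$
$$f(e)\ge cnK\|e\|^2\quad\text{whenever }r_*\le\|e\|\le\tfrac1{16}.$$

**Proof.** The constants $c,C$ in this proof do not depend on $C_0$.

Represent the order statistics as $\Phi(z_i)=T_i/T_{n+1}$, where the $T_i$ are partial sums of i.i.d. standard exponentials. With probability at least $1-Ce^{-cn}$, we have $\|X\|\le3\sqrt n$ and $|T_i-i|\le n/100$ for all $i\le n+1$. On this event, for $i<j$,
$$z_j-z_i\ge\frac{2(T_j-T_i)}n,\qquad\text{and}\qquad z_j-z_i\le\frac{C(T_j-T_i)}n\ \text{ if }i,j\in\Big[\frac n8,\frac{7n}8\Big]. \tag{4}$$
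Hence $\langle a,z\rangle=\sum_{i\le n/2}|a_i|(z_{n+1-i}-z_i)\ge cnK$, using the terms $i\le n/6$. Cauchy–Schwarz gives the upper bound on $\langle a,z\rangle$.

*Step 1: few points lie near thresholds.* Let $\Delta^+_{ij}$ and $\Delta^-_{ij}$ be the distances from $z_i$ to the $j$-th threshold above and below it, or $\infty$ if there is none. Put
$$\Delta_i=\min\{\Delta^+_{i1},\Delta^-_{i1}\},\qquad \Xi(s)=\sum_{i,j,\pm}(js-\Delta_{ij}^\pm)_+,\qquad s_0=\frac1{12K}.$$
We may assume $r_*\le s_0/2$. We claim that, with probability at least $1-C/(C_0d)$, the event (4) implies
$$\Xi(s)\le CnKs^2\qquad\text{for all }s\in[r_*,s_0]. \tag{5}$$

For $i\le m$, (4) gives $\tau_m-z_i\ge\frac12(z_{m+1}-z_i)\ge(T_{m+1}-T_i)/n$. Fix $s\le s_0$. For a cut $m$ and $1\le j\le m/q$, let $N_{mj}$ count the indices $i$ with
$$(j-1)q<m+1-i\le jq\qquad\text{and}\qquad T_{m+1}-T_i\le njs .$$
The terms of $\Xi(s)$ with the plus sign sum to at most $sY$, where $Y=\sum_jj\sum_mN_{mj}$.

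The count $N_{mj}$ has the law of $\phi(P)=\min\{q,(P-(j-1)q)_+\}$, where $P$ is Poisson with mean $\mu=njs$. For $j\ge2$, the Chernoff bound gives
$$\mathbb P\big(P\ge(j-1)q\big)\le(2eKs)^{(j-1)q}\le2^{1-j}.$$
The final bound is trivial for $j=1$. Now use
$$\mathbb E\big[P\,\mathbf 1\{P>l\}\big]=\mu\,\mathbb P(P\ge l),\qquad \operatorname{Var}\phi(P)\le\mu\,\mathbb E\big(\phi(P+1)-\phi(P)\big)^2,$$
the second being the Poisson Poincaré inequality. They show that the mean and variance of $N_{mj}$ are at most $njs\,2^{1-j}$.

The counts $N_{mj}$ and $N_{m'j}$ are independent when $|m-m'|\ge jq$. Therefore
$$\mathbb EY\le12nKs,\qquad \sqrt{\operatorname{Var}Y}\le\sum_jj\sqrt{2jK\cdot njs\,2^{1-j}}\le C\sqrt{nKs}.$$
By Chebyshev's inequality, $Y\le13nKs$ except with probability $C/(nKs)$. The terms with the minus sign are symmetric. A union bound over the grid $\{2^{-l}s_0\}\cap[r_*,s_0]$, together with the monotonicity of $\Xi$, proves (5).

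It follows that
$$\#\{i:\Delta_i\le s\}\le CnKs\qquad\text{for all }s\ge r_*. \tag{6}$$
Indeed, the count is at most $\Xi(2s)/s$ when $s\le s_0/2$, and at most $n$ otherwise.

*Step 2: the upper bound.* For $x\ge0$, we have $(x-\Delta)_+\le(x-js)_++(js-\Delta)_+$ and $\sum_{j\ge1}(x-js)_+\le x^2/(2s)$. Each index crosses cuts in only one direction, so (3) gives, for every $s>0$,
$$\Psi(\delta)\le\Xi(s)+\frac1{2s}\sum_i\delta_i^2\,\mathbf 1\{|\delta_i|>\Delta_i\}. \tag{7}$$
For $\|e\|\ge s_0$, take $s=s_0$ and use $\|G\|\le3\sqrt n$.

For smaller $e$, condition on $z$. Fix $r$ in the grid and a unit vector $\omega\in\beta^\perp$, and put $\xi_i=g_i^\top\omega$. A standard Gaussian $\xi$ satisfies $\mathbb E\exp(\frac14\xi^2\mathbf 1\{|\xi|>x\})\le1+Ce^{-x}$. By (6), $\sum_ie^{-\Delta_i/(2r)}\le CnKr$. Markov's inequality thus gives
$$\sum_i\xi_i^2\,\mathbf 1\{2r|\xi_i|>\Delta_i\}\le CnKr$$
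except with probability $e^{-3nKr}$. Then (7) with $s=r$ yields $f(2r\omega)\le CnKr^2$.

Since $nKr\ge d$, this holds on the whole net of (F2) except with probability $e^{-nKr}$. Convexity extends the bound to all $\|e\|\le r$. The failure probabilities over the grid sum to at most $C/(C_0d)$.

*Step 3: the lower bound.* We find many disjoint close pairs with different labels and apply a small-ball argument (Mendelson, 2015). Fix $r=2^lr_*\le1/16$ with $l\ge0$, and put
$$h=\max\{1,\lfloor nr\rfloor\},\qquad \nu=\min\{n,nKr\}\ge C_0d .$$
At least $K/3$ cuts lie in $[n/4,3n/4]$. Taking every $\lceil2h/q\rceil$-th one gives $J\ge\frac19\min\{K,n/h\}$ disjoint windows $\{m-h+1,\dots,m+h\}$.

Call a window *tight* if $T_{m+h}-T_{m-h+1}\le4nr$. Windows are tight independently, with a common probability $p$.

- If $nr<1$, then $p=1-e^{-4nr}\ge nr/2$.
- If $nr\ge1$, Chebyshev's inequality gives $1-p\le1/(2h)$.

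In both cases $Jph\ge c\nu$ and $(1-p)/(Jp)\le C/\nu$. So at least $Jp/2$ windows are tight, except with probability $C/\nu$.

In each tight window, pair $i$ with $i+h$ for $m-h<i\le m$. This gives at least $c\nu$ disjoint pairs. Each pair straddles a cut, and by (4) it satisfies
$$z_{i+h}-z_i\le C_2r,\qquad a_{i+h}-a_i\ge\max\{1,\lfloor h/q\rfloor\}\ge\tfrac14\max\{1,Kr\},$$
with $C_2$ absolute. Swapping exactly those pairs that increase the objective in $\Psi$ shows that
$$f(e)\ge\tfrac14\max\{1,Kr\}\sum_{\rm pairs}\big((g_i-g_{i+h})^\top e-C_2r\big)_+ .$$

Given the pairs, the differences $g_i-g_{i+h}$ are i.i.d. $\mathcal N(0,2I)$ on $\beta^\perp$. Let $C_0$ be large. By (F3), except with probability $e^{-c\nu}$, every unit $\omega\in\beta^\perp$ has $(g_i-g_{i+h})^\top\omega\ge C_2+1$ for a fraction at least $c$ of the pairs. For $r\le\|e\|\le2r$, this gives
$$f(e)\ge c\nu\max\{1,Kr\}\,r=cnKr^2 .$$

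Summed over all scales and steps, the failure probability is at most $C/(C_0d)+C(\log n)/n$. Choose $C_0$ large, and then $n/d$ large. ∎

**Proof of Theorem 5.1.** Let $\epsilon\le1/16$ be a small absolute constant, chosen below. We have $u=\langle a,z\rangle\beta+G^\top a$, and $G^\top a/\|a\|$ is standard Gaussian on $\beta^\perp$. For $C_1$ large, with the stated probability, Lemma C.1 holds together with
$$\|S-I\|\le\epsilon,\qquad cnK\le\|u\|\le CnK,\qquad \angle(u,\beta)\le C\sqrt{d/n}\le\epsilon/2 .$$

Put $\bar u=u/\|u\|$, $\bar v_t=v_t/\|u\|$, $M_t=W_t/w$ and $\bar b_t=M_t\bar u$. Then (1) becomes
$$M_{t+1}=M_t-\kappa SM_t(\bar v_t-\bar u)\bar v_t^\top,\qquad \bar b_{t+1}=\bar b_t-\kappa\langle\bar v_t,\bar u\rangle SM_t(\bar v_t-\bar u). \tag{8}$$
Write $\bar b_t=\lambda_t(\beta+e_t)$ with $e_t\perp\beta$, and let $\varrho_t=\max\{\|e_t\|,r_*\}$. We prove by induction that $\|M_t-I\|\le\epsilon$ and $\varrho_t\le\epsilon$. Both hold at $t=0$.

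Assume they hold up to time $t$. Then $\lambda_t=1+O(\epsilon)>0$, so the self-labels attain the maximum defining $\Psi(Ge_t)$. Let $D_t=\mathsf A(Xb_t)-a$. The vector $\zeta_t=G^\top D_t$ is a subgradient of $f$ at $e_t$, and
$$v_t-u=X^\top D_t=\zeta_t+\big(f(e_t)-\langle\zeta_t,e_t\rangle\big)\beta .$$

Convexity gives $\varrho_t\|\zeta_t\|\le\max_{\|e\|\le2\varrho_t}f(e)$ and $\langle\zeta_t,e_t\rangle\ge f(e_t)$. Put $\bar\zeta_t=\zeta_t/\|u\|$. By Lemma C.1, there are absolute constants $c_3\le1\le C_3$ such that
$$\|\bar\zeta_t\|\le C_3\varrho_t,\qquad\text{and}\qquad\langle\bar\zeta_t,e_t\rangle\ge c_3\|e_t\|^2\ \text{ if }\|e_t\|\ge r_* .$$
Also, $\bar v_t-\bar u=\bar\zeta_t+O(\varrho_t^2)$.

Set $\kappa=c_3/(4C_3^2)$. Since $\lambda_t^{-1}\langle\bar v_t,\bar u\rangle SM_t=I+O(\epsilon)$, equation (8) gives
$$e_{t+1}=e_t-\kappa\bar\zeta_t+O(\kappa\epsilon\varrho_t).$$
If $\|e_t\|\ge r_*$, then $\|e_t-\kappa\bar\zeta_t\|^2\le(1-\kappa c_3)\|e_t\|^2$. For small enough $\epsilon$, it follows that $\|e_{t+1}\|\le(1-\kappa c_3/4)\|e_t\|$. If $\|e_t\|<r_*$, then $\|e_{t+1}\|\le2r_*$. Consequently,
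$$\|e_{t+1}\|\le\max\{(1-\kappa c_3/4)^{t+1}\|e_0\|,\ 2r_*\}. \tag{9}$$

Finally, for $t+1\le\sqrt{nK/d}$, equations (8) and (9) give
$$\|M_{t+1}-I\|\le C\sum_{s\le t}\varrho_s\le C\big(\|e_0\|+(t+1)r_*\big)\le C\sqrt{d/n}.$$
For $C_1$ large, this closes the induction. The theorem follows from (9) and $\angle(b_t,\beta)\le\|e_t\|$. ∎

**Proof of Theorem 5.2.** Let $R=d/(nK)\le1/2$. Reveal a vector $\beta_0$ drawn uniformly from the cap of angular radius $R$ around $\beta$. Given $(X,\beta_0)$, the task $\beta$ is uniform on the cap of radius $R$ around $\beta_0$.

In this proof, define $z$, its ordering and the thresholds from $X\beta_0$. Then $y=a_\pi$ for some $\pi$, and $y$ is determined by its set $\mathcal C$ of crossings. Compare the conditional law of $\mathcal C$ with the law that includes each pair $(i,m)$ independently, with odds $e^{-|z_i-\tau_m|/R}$. Gibbs' inequality bounds the conditional entropy:
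$$\mathrm H(y\mid X,\beta_0)\le\frac1R\,\mathbb E\sum_{(i,m)\in\mathcal C}|z_i-\tau_m|+\mathbb E\sum_{i,m}e^{-|z_i-\tau_m|/R}.$$

By (3) with $\delta=0$, the first sum equals $\langle a-y,z\rangle$. Let $\theta=\angle(\beta,\beta_0)$. Given both vectors, $X\beta_0$ equals $\cos\theta\cdot X\beta$ plus independent centered noise. The conditional mean of the first sum is therefore
$$(1-\cos\theta)\,\mathbb E\langle a,z\rangle\le nKR^2/4 .$$

For the second sum, fix $m$ and $i\le m$. Then $\tau_m-z_i\ge\Phi(z_{m+1})-\Phi(z_i)$, which has the law of the $(m+1-i)$-th smallest of $n$ uniform variables. The sum over $i\le m$ thus has mean at most $n\int_0^1e^{-x/R}dx\le nR$. The same holds for $i>m$. Altogether, the mutual information satisfies
$$\mathrm I(\beta;y\mid X,\beta_0)\le3nKR=3d .$$

A cap of radius $\epsilon R$ has at most $(\pi\epsilon/2)^{d-1}$ times the measure of a cap of radius $R$. For $\epsilon<2/\pi$, Fano's inequality gives
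$$\mathbb P\big(\angle(\hat b,\beta)\le\epsilon R\big)\le\frac{3d+\log2}{(d-1)\log(2/(\pi\epsilon))}.$$
This is at most $0.1$ for a small absolute constant $\epsilon$. ∎

**Proof of Theorem 5.3.** Here the examples keep their original order, and a subscript $j$ denotes a block of size $n_j$. For a unit vector $b$, define
$$\Theta(b)=\big(\langle y_j,X_jb\rangle,\ \|X_jb\|^2\big)_j .$$
This map has at most six coordinates and is determined by $\mathcal D$.

*Step 1: the posterior density depends only on $\Theta$.* Fix a label vector $y^0$. Let $\mathcal O$ be the group of block-diagonal orthogonal matrices that fix $y^0$. For $O\in\mathcal O$, the map $X\mapsto OX$ preserves both the law of $X$ and the statistics $\mathcal S=(X_j^\top y_j^0,X_j^\top X_j)_j$. Averaging over Haar measure gives, for bounded $\psi$,
$$\mathbb E\big[\psi(\beta,\mathcal S)\mathbf 1\{y=y^0\}\big]=\mathbb E\big[\psi(\beta,\mathcal S)L(X\beta)\big],\qquad L(x)=\int_{\mathcal O}\mathbf 1\{\mathsf A(Ox)=y^0\}\,dO .$$
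The value $L(x)$ depends only on the orbit of $x$, that is, on $(\langle y_j^0,x_j\rangle,\|x_j\|^2)_j$. Since $\beta$ and $X$ are independent, the posterior of $\beta$ given $\mathcal D$ has a density of the form $\ell(\Theta(b))$ on the sphere.

*Step 2: $\Theta$ is nearly linear near $\beta$.* Around a unit vector $b$, use the chart $e\mapsto\sqrt{1-\|e\|^2}\,b+e$, with $e\in b^\perp$. Let $R=c_4\sqrt{d/N}$. Call $b$ *regular* if some invertible linear transform $\tilde\Theta$ of $\Theta$ satisfies two conditions in this chart:

- the Jacobian $D\tilde\Theta(0)$ has orthonormal rows;
- $\|D\tilde\Theta(e)-D\tilde\Theta(0)\|\le1/2$ whenever $\|e\|\le R$.

We claim that, for $c_4$ small, $\beta$ is regular with probability at least $1-Ce^{-cd}$.

Write $z_j=X_j\beta$. The vector $y$ is a uniformly random permutation of $a$. With probability at least $1-Ce^{-cd}$, every block therefore satisfies
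$$\|y_j\|\ge K\sqrt{n_j}/8,\qquad \sqrt{n_j}/2\le\|z_j\|\le2\sqrt{n_j},\qquad\|X_j\|\le3\sqrt{n_j},$$
and at least $cn_j$ entries of $z_j$ exceed $9$. The projection of $z_j$ onto $y_j$ has entries of size at most $8$. Hence $\sin\angle(y_j,z_j)\ge c$.

Divide the two coordinates of block $j$ by $\|y_j\|$ and $2\|z_j\|$. Their gradients at $\beta$ become $G_j^\top y_j/\|y_j\|$ and $G_j^\top z_j/\|z_j\|$. Given $z$, the Jacobian is thus a square matrix with singular values at least $c$, times a standard Gaussian matrix with $d-1$ columns. By (F1), its smallest singular value is at least $c\sqrt d$ with probability at least $1-Ce^{-cd}$.

For $\|e\|\le1/2$, the second derivatives are bounded by
$$C\max_j\big(\|X_j\|+\|X_j\|^2/\|z_j\|\big)\le C\sqrt N .$$
Orthonormalizing the rows of the Jacobian proves the claim.

*Step 3: small caps at regular points have small posterior mass.* Let $b$ be regular, and let the rows of $\Pi$ be an orthonormal basis of $\ker D\tilde\Theta(0)$. Define
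$$\Gamma(e)=\big(\tilde\Theta(e)-\tilde\Theta(0),\ \Pi e\big)=(\vartheta,\vartheta').$$
On the ball of radius $R$, the derivative of $\Gamma$ is within $1/2$ of a fixed orthogonal matrix. So $\Gamma$ is injective there, and its image contains the ball of radius $R/2$. It also maps the ball of radius $R/100$ into the ball of radius $R/50$.

By Step 1, the posterior density in the coordinates $(\vartheta,\vartheta')$ is a function of $\vartheta$ times a volume factor. That factor varies by a ratio of at most $2\cdot3^d$. Compare the two sets
$$\{\|\vartheta\|\le R/50,\ \|\vartheta'\|\le R/50\}\qquad\text{and}\qquad\{\|\vartheta\|\le R/50,\ \|\vartheta'\|\le R/4\}.$$
Since $\vartheta'$ has dimension at least $d-7$, the cap of radius $R/100$ around $b$ has posterior mass at most $2\cdot3^d(0.08)^{d-7}$. This is at most $0.01$ for $d$ large.

*Step 4: conclusion.* Consider the cap of radius $R/200$ around $\hat b$. If it contains a regular point, Step 3 bounds its posterior mass by $0.01$. Otherwise, it can contain $\beta$ only if $\beta$ is not regular. Therefore
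$$\mathbb P\big(\angle(\hat b,\beta)\le R/200\big)\le0.01+Ce^{-cd}\le0.1 .$$
∎
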